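# Equivalence of pentadiagonal Ising and cascaded logistic models using Bayes' rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Ising models and cascaded logistic models both describe binary spike patterns with one parameter per neuron and one per pair. Park, Archer, Latimer and Pillow showed that the two families coincide, through an explicit bijection of parameters, when interactions reach at most two positions along the ordering of the neurons. Their proof verifies the parameter map by a long inductive calculation. We give a short proof that treats both directions together. Each model prescribes a log-odds of spiking for every neuron. By Bayes' rule, the two log-odds differ by a function of a single bit, and every such function is affine. This yields the equivalence and the bijection without induction on the population size, and without computing or inverting the parameter map. The explicit map, and the extension to cascades with two inputs per neuron, are then read off from the same identity.

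## 1 Introduction

A distribution over spike words can be specified all at once, through an energy, or one neuron at a time, through conditional probabilities. The Ising model takes the first approach and requires a normalizing constant that is usually hard to compute. The cascaded logistic model, a sigmoid belief network [1] without hidden units, takes the second and is normalized by construction. The two families differ in general. However, Park et al. [2, Theorem 1] proved that their pentadiagonal subfamilies are the same. That proof starts from the finished parameter map, checks four words in a base case, and expands two cases of an induction step. The passage from Ising to cascaded logistic then rests on the invertibility of the map.

A shorter route is available through decimation, the exact summation over a unit with few neighbors [3, 4]. One sums out the last neuron, expands the logarithm of the resulting factor as a polynomial in two bits, absorbs the coefficients into the remaining couplings, and repeats. Bijectivity follows by undoing each step. Equivalently, one can expand all the logistic normalizers at once, collect coefficients, and solve a triangular system. We have not seen this argument written out for the theorem of [2], but it is the simplest we know from earlier methods, and we take it as the standard of comparison. Like the original proof, it constructs a map between parameters and then inverts it.

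We instead compare two log-odds that are defined for every positive distribution, so that no map has to be constructed. The ingredients are known. Recovering a distribution from single-site probability ratios goes back to Brook [5] and Besag [6]. Stanghellini and Doretti [7] use Bayes' rule to relate marginal and conditional logistic regressions, and Evans [8] gives a corresponding relation for log-linear parameters. For Ising models, Biazzo [9] writes the sequential log-odds as a local field plus a log-ratio of partial partition functions, which is a form of our identity (9). Shen [10] works out the nearest-neighbor chain. Kim-Morgen, Wang and Ma [11] show that the bandwidth determines how far back unrestricted sequential conditionals must look, and observe that summing over later spins leaves a longest bond unchanged. Our contribution is to notice that, at bandwidth two, the Bayes correction depends on one bit *in either model*, and that this gives the whole theorem.

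Sections 2 and 3 state the models and results. The complete proof is in Appendix A and relies on none of the cited results.

## 2 Models for binary words

Let $p$ be a strictly positive distribution over words $\mathbf{x}=(x_1,\dots,x_m)\in\{0,1\}^m$. We write $x_{<i}$ and $x_{>i}$ for the bits before and after position $i$. All parameters are arbitrary real numbers. A bit or parameter with an index outside $\{1,\dots,m\}$ is taken to be zero, and we abbreviate $s(t)=1+e^t$.

### 2.1 Cascaded logistic model

The cascaded logistic model with parameters $(h,w)$ generates the bits in order, according to

$$p(x_i=0\mid x_{<i})=\frac{1}{s\big(h_i+\sum_{j<i}w_{ij}x_j\big)}. \tag{1}$$

We call it *pentadiagonal* if $w_{ij}=0$ whenever $i-j>2$.

### 2.2 Ising model

The Ising model with symmetric parameter matrix $J$ is

$$p(\mathbf{x})=\frac{1}{Z(J)}\exp\Big(\sum_{i}\sum_{j\le i}J_{ij}x_ix_j\Big). \tag{2}$$

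Each pair is counted once, and the diagonal carries the fields. We call the model *pentadiagonal* if $J_{ij}=0$ whenever $|i-j|>2$.

## 3 Equivalence of the models

**Theorem 1** (Pentadiagonal equivalence [2])**.** *A distribution is a pentadiagonal Ising model if and only if it is a pentadiagonal cascaded logistic model. Pairing the parameters that describe the same distribution gives a bijection between all pentadiagonal $(h,w)$ and all pentadiagonal $J$.*

Explicitly, the bijection is

$$J_{ii}=h_i+\log\frac{s(h_{i+1})}{s(h_{i+1}+w_{i+1,i})}+\log\frac{s(h_{i+2})}{s(h_{i+2}+w_{i+2,i})}, \tag{3}$$

$$J_{i,i-1}=w_{i,i-1}+\log\frac{s(h_{i+1}+w_{i+1,i-1})\,s(h_{i+1}+w_{i+1,i})}{s(h_{i+1})\,s(h_{i+1}+w_{i+1,i-1}+w_{i+1,i})}, \tag{4}$$

$$J_{i,i-2}=w_{i,i-2}, \tag{5}$$

whenever the entry on the left exists. With our convention for out-of-range indices, these are the six formulas (15)–(20) of [2], including the boundary cases.

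The same argument covers a second result, which is stated in [2] without proof. We prove it in Appendix B.

**Theorem 2** (Cascades with two inputs per neuron [2])**.** *Suppose that, for each $k$, at most two of the weights $w_{kj}$ are nonzero. Then the cascaded logistic model is an Ising model.*

The band in Theorem 1 cannot be widened. For example, take $m=4$ and $J_{41}=J_{42}=J_{43}=\log 2$, with all other couplings and fields zero. Then $p(x_1,x_2,x_3)\propto 1+2^{x_1+x_2+x_3}$, so the odds of a spike in neuron 3 are $3/2$, $5/3$ and $9/5$ when $x_1+x_2$ is $0$, $1$ and $2$. A logistic conditional would require $(3/2)(9/5)=(5/3)^2$, which is false. Hence this model is not cascaded logistic in the given order.

## 4 Conclusion

The cascaded logistic model asks for a neuron's log-odds to be affine when the later neurons are *unobserved*. The Ising model asks for the same when the later neurons are *silent*. In the pentadiagonal case, the two log-odds differ by a function of one bit, so the requirements agree.

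This view removes the induction and case calculations of [2]. It also removes the steps that decimation needs: the two-bit expansion, the updating of couplings, and the inversion. The parameter formulas are a consequence of the equivalence and play no part in establishing it.

## A Proof of theorem 1

**Theorem 1.** *The pentadiagonal Ising models and the pentadiagonal cascaded logistic models are the same distributions. Their parameters correspond bijectively, according to (3)–(5).*

For any strictly positive $p$, define two functions of $x_{<i}$,

$$a_i=\log\frac{p(x_i=1\mid x_{<i})}{p(x_i=0\mid x_{<i})},\qquad b_i=\log\frac{p(x_{<i},1,0,\dots,0)}{p(x_{<i},0,0,\dots,0)}. \tag{6}$$

They characterize the two models:

$$p\text{ is cascaded logistic with parameters }(h,w)\iff a_i=h_i+\sum_{j<i}w_{ij}x_j\ \text{ for all } i, \tag{7}$$

$$p\text{ is Ising with parameters }J\iff b_i=J_{ii}+\sum_{j<i}J_{ij}x_j\ \text{ for all } i. \tag{8}$$

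Here (7) restates (1), and the forward implication of (8) is substitution of (2) into (6). For the reverse implication, switch on the spikes of $\mathbf{x}$ from left to right. This gives the telescoping sum $\log p(\mathbf{x})-\log p(\mathbf{0})=\sum_i x_ib_i$, which is (2).

*Proof.* By Bayes' rule,

$$b_i-a_i=\log\frac{p(x_{>i}=\mathbf{0}\mid x_{<i},\,x_i=1)}{p(x_{>i}=\mathbf{0}\mid x_{<i},\,x_i=0)}, \tag{9}$$

where both probabilities equal 1 if $i=m$.

Let $p$ be a pentadiagonal model of either kind. Then $p$ is a product of factors, each involving at most three consecutive bits. A factor that involves a bit before $x_{i-1}$ involves no bit after $x_i$, so it cancels from $p(x_{>i}\mid x_{\le i})$. Therefore **$b_i-a_i$ is a function of the single bit $x_{i-1}$** (a constant if $i=1$).

Every function of one bit is affine, since $f(u)=f(0)+(f(1)-f(0))u$. Hence $a_i$ is an affine function of $(x_{i-2},x_{i-1})$ if and only if $b_i$ is. By (7) and (8), $p$ is also a pentadiagonal model of the other kind.

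In each model the parameters determine $p$, and $p$ determines the parameters, as the coefficients of the $a_i$ or of the $b_i$. Both parameter spaces are thus in bijection with the same set of distributions, and so with each other. This proves the equivalence and the bijection.

It remains to read off the formulas. In any cascaded logistic model, (1) gives

$$p(x_{>i}=\mathbf{0}\mid x_{\le i})=\prod_{k>i}\frac{1}{s\big(h_k+\sum_{j\le i}w_{kj}x_j\big)},$$

so (9) becomes

$$b_i=a_i+\sum_{k>i}\log\frac{s\big(h_k+\sum_{j<i}w_{kj}x_j\big)}{s\big(h_k+w_{ki}+\sum_{j<i}w_{kj}x_j\big)}. \tag{10}$$

In the pentadiagonal case only $k=i+1$ and $k=i+2$ contribute:

$$b_i=a_i+\log\frac{s(h_{i+1}+w_{i+1,i-1}x_{i-1})}{s(h_{i+1}+w_{i+1,i}+w_{i+1,i-1}x_{i-1})}+\log\frac{s(h_{i+2})}{s(h_{i+2}+w_{i+2,i})}.$$

Evaluating at $x_{<i}=\mathbf{0}$ gives (3). The increment in $x_{i-1}$ gives (4), and the increment in $x_{i-2}$ gives (5). □

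## B Proof of theorem 2

*Proof.* The $k$-th term of the sum in (10) vanishes if $w_{ki}=0$. Otherwise neuron $k$ has at most one input besides neuron $i$, so the term depends on at most one bit and is affine. Since $a_i$ is affine by (7), every $b_i$ is affine. By (8), $p$ is an Ising model. □
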